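# Evolutionary Implementation without Concavity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sandholm (2005) showed that a planner who knows nothing about agents' additively separable private preferences can use anonymous prices to make efficient behavior globally stable, provided that total common payoffs are concave. We determine what prices can achieve in his model without this condition. Let prices depend on past aggregate behavior, and fix a set of times at which inefficiency is tolerated. A deterministic scheme can ensure convergence to efficiency outside this set, for all finite type distributions and all admissible dynamics, if and only if total common payoffs are concave or the set contains arbitrarily long intervals. Thus concavity can be dropped at the cost of an arbitrarily sparse sequence of pricing experiments, and this cost is unavoidable. If the planner knows a lower bound on the speed of adjustment, he can obtain convergence with no exceptional times for generic types.

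JEL Classification Numbers: C61, C72, C73, D62, D82

## 1. Introduction

A planner who charges agents for the externalities they currently create aligns their incentives with welfare at the margin. Myopic adjustment then raises welfare, but it can stop at a local optimum. This is a familiar problem when there are network effects or economies of agglomeration. It also arises under pure congestion, for instance when some uses of a facility are more sensitive to delay than others. A planner who does not know the agents' preferences cannot tell whether a better state lies elsewhere.

The implementation theorem of Sandholm (2005) rules out this difficulty by assuming that total common payoffs are concave. Under that assumption, variable marginal externality prices lead every population to efficient play under every dynamic in a broad admissible class.

In this paper we remove the assumption. We keep the payoffs, the class of dynamics, and the constraints of hidden information and anonymity. The planner gains one ability: he may remember past aggregate behavior and revise his price scheme. We suppose that the population responds to a given price scheme in the same way each time it is posted.

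Our main result is a characterization. Fix any set of times containing arbitrarily long intervals. We construct a scheme that charges Sandholm's prices outside this set and runs experiments, called *audits*, inside it. For any smooth externalities, any finite type distribution, any admissible dynamics, and any initial state, behavior outside the set converges to efficiency. The total time set aside for audits can grow as slowly as the planner likes. Conversely, if total common payoffs are not concave and the set does not contain arbitrarily long intervals, no deterministic scheme has this property. In particular, concavity is necessary for guaranteed convergence along all times, even when prices can depend on the entire history.

The obstacle to experimentation is that the planner sees neither welfare nor whether the population has equilibrated, and adjustment may be arbitrarily slow. We overcome it with a score, computed from aggregate behavior, that bounds welfare from below up to a common unknown baseline. A slow response can make a good state look bad, but it cannot make a bad state look good. The planner lowers an acceptance threshold until some trial meets it. For the converse, we construct two populations that generate the same aggregate behavior forever, although only one of them is approaching efficiency.

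Earlier work on nonconcave welfare has specialized the dynamics or asked for type reports. Sandholm (2007) proves that efficient states are stochastically stable under logit choice in a finite population. Fujishima (2013) uses perfect foresight dynamics in a model of cities. Bandhu and Lahkar (2021) use direct revelation. Lahkar and Mukherjee (2021) extend deterministic evolutionary implementation to aggregative games, retaining concavity conditions. Fujishima (2025) studies a nonconcave congestion model under the replicator dynamic, with preferences known to the planner.

There is also a literature on adaptive prices. Ye, Yang, and Tan (2015) learn marginal cost tolls from disequilibrium traffic flows. Roth et al. (2017) learn welfare maximizing prices from buyers who optimize at once. Maheshwari et al. (2026) and Vasileiou, Zhang, and Zhang (2026) steer learning agents to a social optimum. These analyses rely on convexity of the planner's problem.

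Several of our tools are borrowed. The potential game argument is from Sandholm (2001, 2005). Our quadratic penalty is Moreau's (1965) regularization, and it resembles the restraints used in umbrella sampling (Torrie and Valleau (1977)). Measuring a change in potential by the work done along a slow path is Kirkwood's (1935) thermodynamic integration. Related one-sided work inequalities appear in population games in Martins, Certório, and Hankins (2024). Sparse forced experimentation goes back to Robbins (1952).

Section 2 presents the model. Section 3 states the main theorem, and Section 4 proves it. Section 5 treats convergence rates, exact convergence, and unknown externalities. Section 6 gives two congestion applications, Section 7 compares mechanisms, and Section 8 concludes.

## 2. The Model

### 2.1 Population Games

A unit mass of agents choose from $S=\{1,\dots,n\}$. Let $X$ be the simplex of action distributions. The *common payoff* function $F:X\to\mathbf R^n$ is $C^2$ on a neighborhood of $X$.

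A *type distribution* $\mu$ is a probability measure on $\mathbf R^n$ with finite support $\Theta_\mu$. Its *population states* form the set
$$Z_\mu=\Big\{z\in\mathbf R_+^{\Theta_\mu\times S}:\ \sum_i z_{\theta,i}=\mu_\theta\text{ for all }\theta\Big\}.$$
State $z$ induces the action distribution $x(z)=\sum_\theta z_\theta$.

A *price scheme* is a map $P:X\to\mathbf R^n$ such that $F-P$ is Lipschitz. Under $P$, an agent of type $\theta$ who chooses $i$ receives
$$U^P_{\theta,i}(z)=F_i(x(z))-P_i(x(z))+\theta_i .$$
A state is a *Nash equilibrium* if each type uses only actions that maximize its payoff. Unsubscripted norms are Euclidean.

### 2.2 Evolutionary Dynamics

Following Sandholm (2005), we call $\dot z=g(z)$ *admissible* for $P$ and $\mu$ if:

- (LC) $g$ is Lipschitz.
- (FI) $Z_\mu$ is forward invariant.
- (PC) $g(z)\cdot U^P(z)>0$ whenever $g(z)\ne0$.
- (NC) $g(z)=0$ only at Nash equilibria.

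The inner product in (PC) sums over both types and actions. Given (FI), this is equivalent to Sandholm's covariance condition (see his Lemma A.5).

A *response* assigns an admissible vector field $g^P$ to each price scheme $P$. The fields for different price schemes need not be related, and no bound on their speed is assumed. An *environment* consists of a type distribution, a response, and an initial state.

## 3. Evolutionary Implementation

### 3.1 The Planner's Problem

Total utility is $\overline U(z)=\bar F(x(z))+\bar I(z)$, where
$$\bar F(x)=x\cdot F(x),\qquad \bar I(z)=\sum_{\theta,i}z_{\theta,i}\theta_i .$$
Let $U^*$ be its maximum on $Z_\mu$, and let $\phi^*(\mu)$ be the set of maximizers. The *loss* at $z$ is $\mathcal L(z)=U^*-\overline U(z)$. By compactness, states approach $\phi^*(\mu)$ exactly when their losses vanish.

The planner knows $F$ and observes $x(z_t)$. He knows nothing about the environment, not even the support of $\mu$.

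### 3.2 Adaptive Price Schemes and Implementation

An *adaptive price scheme* operates at revision dates $0=t_0<t_1<\cdots$, which must tend to infinity. At $t_j$ it selects the next date $t_{j+1}$ and a price scheme $P$, as deterministic functions of the path $\{x(z_s)\}_{s\le t_j}$. The state then follows $g^P$ until $t_{j+1}$.

Let $E\subseteq[0,\infty)$. An adaptive price scheme *implements $\phi^*$ off $E$* if, in every environment and for every $\varepsilon>0$, we have $\mathcal L(z_t)<\varepsilon$ for all sufficiently large $t\notin E$.

In this language, Theorem 3.1 of Sandholm (2005) says that if $\bar F$ is concave, the fixed scheme $P^*=F-\nabla\bar F$ implements $\phi^*$ off the empty set.

### 3.3 The Audited Price Scheme

Choose a $d\times n$ matrix $A$ such that
$$\bar F(x)-\tfrac12|Ax|^2\ \text{ is concave on }X. \tag{1}$$
A large multiple of the identity always works. If concavity fails only in a few directions, $d$ can be small, and if $\bar F$ is concave we take $A=0$.

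Let $Y=AX$, and let $D$ be the diameter of $Y$. For each *anchor* $c\in Y$, define
$$P^c(x)=P^*(x)+A^{\top}(Ax-c).$$
The added term pulls $Ax$ toward the anchor.

*Trials.* A *trial* from $c_0$ to $c$, with $r$ steps and spell length $\tau$, posts the schemes with anchors $c_0+\frac jr(c-c_0)$, $j=0,\dots,r$, for $\tau$ time units each. Let $x^j$ be the action distribution at the end of spell $j$. The trial's *score* is
$$\ell=\frac1{2r}\sum_{j=0}^{r-1}\Big(|Ax^j-c_0|^2-|Ax^j-c|^2\Big)+\frac12|Ax^r-c|^2 . \tag{2}$$
The score is observable, and it lies in $[-D^2,D^2]$.

*Audits.* Fix $c_0\in Y$. For each $m\ge1$, fix a maximal set $C_m\subseteq Y$ whose points are more than $2^{-m}D$ apart. Every point of $Y$ lies within $2^{-m}D$ of $C_m$, and comparing volumes gives $|C_m|\le(2^{m+1}+1)^d$. The *level $m$ trials* run from $c_0$ to the points of $C_m$ in $4^m$ steps.

*Audit $k$* proceeds in rounds $q=0,1,\dots,2\cdot4^k$. In each round, the planner runs all trials of levels $1,\dots,k$ one after another, with spell length $16^k$. The audit stops as soon as a trial in round $q$ scores at least
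$$b_q=(1-q4^{-k})D^2 .$$
The last threshold is $-D^2$, so some trial is always accepted. The audit lasts at most
$$T_k=(2\cdot4^k+1)\,16^k\sum_{m\le k}(4^m+1)|C_m|=O\big(2^{(d+8)k}\big)$$
time units.

An *audited price scheme* runs audits $1,2,\dots$ in successive disjoint intervals of lengths $T_1,T_2,\dots$, and posts $P^*$ whenever no audit is under way. If $A=0$, it is the fixed scheme $P^*$.

**Theorem 3.1 (Implementation without Concavity).** *Let $E\subseteq[0,\infty)$. Some adaptive price scheme implements $\phi^*$ off $E$ if and only if*

*(a) $\bar F$ is concave, or*

*(b) $E$ contains arbitrarily long intervals.*

*In case (b), any audited price scheme whose audit intervals lie in $E$ does so. It charges $P^*$ at all times outside $E$, and its prices always lie within $\|A\|D$ of $P^*$.*

Case (a) is Sandholm's theorem. Case (b) and the converse are new. Condition (b) is very weak, as the following corollary shows.

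**Corollary 3.2.** *Let $\bar F$ be concave or not.*

*(i) For any nondecreasing unbounded $f:[0,\infty)\to[0,\infty)$, the planner can implement $\phi^*$ off a set $E$ such that $E\cap[0,t]$ has measure at most $f(t)$ for all $t$. If $f(t)=o(t)$, time-averaged total utility converges to $U^*$.*

*(ii) If the planner may randomize the dates of the audits, he can ensure that in every environment the expected loss at time $t$ tends to zero as $t\to\infty$, with no exceptional times.*

## 4. Analysis

### 4.1 Potential Games

For a $C^2$ function $\psi$ on $X$, define
$$P^\psi=F-\nabla\psi,\qquad W_\psi(z)=\psi(x(z))+\bar I(z),\qquad M(\psi)=\max_{Z_\mu}W_\psi .$$
Given the response, let $\eta(\psi,\tau)$ be the supremum of $M(\psi)-W_\psi(z_\tau)$ over all initial states when $P^\psi$ is posted. The first lemma is a uniform version of the argument in Sandholm (2005, Section 4).

**Lemma 4.1.** *While $P^\psi$ is posted, $W_\psi$ is nondecreasing. If $\psi$ is concave, then $\eta(\psi,\tau)\to0$ as $\tau\to\infty$.*

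*Proof.* Write $P=P^\psi$. Since $\nabla W_\psi=U^P$, we have $\dot W_\psi=g^P\cdot U^P\ge0$. If $\psi$ is concave, then
$$M(\psi)-W_\psi(z)\le\max_{z'\in Z_\mu}U^P(z)\cdot(z'-z)=:G^P(z). \tag{3}$$
The right side vanishes at Nash equilibria. So for $\varepsilon>0$, the compact set $\{M(\psi)-W_\psi\ge\varepsilon\}$ contains no equilibrium. By (NC), (PC), and continuity, $\dot W_\psi$ is bounded away from zero on this set. Every solution therefore leaves it for good by a date that does not depend on the initial state. ■

It is useful to define trials more generally. Given concave $\psi_0$ and $\psi$, let $h=\psi-\psi_0$ and $\psi_j=\psi_0+\frac jr h$. A trial from $\psi_0$ to $\psi$ posts $P^{\psi_0},\dots,P^{\psi_r}$ for $\tau$ time units each. Let $z^j$ be the state at the end of spell $j$, and let $x^j=x(z^j)$. The trial's *work* and *score* are
$$w=\frac1r\sum_{j=0}^{r-1}h(x^j),\qquad \ell=w+\bar F(x^r)-\psi(x^r).$$
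Write $\eta_j=\eta(\psi_j,\tau)$ and $\operatorname{osc}h=\max_Xh-\min_Xh$.

**Lemma 4.2.** *From whatever state the trial begins,*

*(i) $W_\psi(z^r)\ge M(\psi_0)-\eta_0+w$, or equivalently $\overline U(z^r)\ge M(\psi_0)-\eta_0+\ell$;*

*(ii) $w\ge M(\psi)-M(\psi_0)-\sum_{j=1}^r\eta_j-\frac1r\operatorname{osc}h$.*

*Proof.* By monotonicity,
$$W_{\psi_{j+1}}(z^{j+1})\ge W_{\psi_{j+1}}(z^j)=W_{\psi_j}(z^j)+\tfrac1rh(x^j).$$
Summing over $j=0,\dots,r-1$ and using $W_{\psi_0}(z^0)\ge M(\psi_0)-\eta_0$ gives (i).

For $j=1,\dots,r$,
$$M(\psi_j)-\eta_j\le W_{\psi_j}(z^j)=W_{\psi_{j-1}}(z^j)+\tfrac1rh(x^j)\le M(\psi_{j-1})+\tfrac1rh(x^j).$$
Summing gives
$$M(\psi)-M(\psi_0)\le\sum_{j=1}^r\eta_j+w+\tfrac1r\big(h(x^r)-h(x^0)\big),$$
which implies (ii). ■

The error in part (i) involves only the first spell, which is common to all trials in an audit. The planner can therefore trust a high score even if the rest of the trial was run far too quickly.

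### 4.2 The Proof of Sufficiency

Case (a) follows from Lemma 4.1 with $\psi=\bar F$.

For case (b), let $\psi^c(x)=\bar F(x)-\frac12|Ax-c|^2$. This function is concave by (1), and it generates the scheme $P^c$. We write $W_c$ and $M(c)$ for the corresponding potential and maximum.

Up to an additive constant, a convex combination of $\psi^{c_0}$ and $\psi^c$ is the function whose anchor is the same combination of $c_0$ and $c$. So the trials of Section 3.3 are the trials from $\psi^{c_0}$ to $\psi^c$, with score (2). They satisfy $\operatorname{osc}h\le D^2$ and $\ell\ge w$. Moreover, if $z^*$ is efficient and $y^*=Ax(z^*)$, then
$$U^*-\tfrac12|c-y^*|^2\le M(c)\le U^*. \tag{4}$$

Let $\eta_{m,k}$ be the maximum of $\eta(\psi,16^k)$ over the functions $\psi$ used in level $m$ trials. These functions are finite in number and do not depend on $k$. Thus $\eta_{m,k}\to0$ as $k\to\infty$ for each fixed $m$.

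**Proposition 4.3.** *From whatever state audit $k$ begins, the loss when it ends is at most*
$$\varepsilon_k=\min_{m\le k}\Big(\tfrac52D^24^{-m}+(4^m+1)\eta_{m,k}\Big).$$

*Proof.* Fix $m\le k$, and choose $c\in C_m$ within $2^{-m}D$ of $y^*$. By Lemma 4.2(ii) and (4), the level $m$ trial ending at $c$ always scores at least
$$\underline\ell=U^*-M(c_0)-\tfrac32D^24^{-m}-4^m\eta_{m,k}.$$
In particular, $\underline\ell\le D^2$.

Suppose that the audit stops in round $q$ with score $\ell$. If $q=0$, then $\ell\ge D^2\ge\underline\ell$. If $q\ge1$, the trial ending at $c$ failed in round $q-1$, so
$$\underline\ell<b_{q-1}\le\ell+4^{-k}D^2 .$$
In both cases $\ell\ge\underline\ell-4^{-m}D^2$.

Now apply Lemma 4.2(i) to the accepted trial. Its first spell uses $\psi^{c_0}$, which is among the level $m$ functions. So total utility at the end of the audit is at least $M(c_0)-\eta_{m,k}+\ell$. Substituting the bound on $\ell$ gives the result. ■

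Letting $k\to\infty$ and then $m\to\infty$ shows that $\varepsilon_k\to0$. Between audits the planner posts $P^*$, under which total utility cannot fall. Hence the loss is at most $\varepsilon_k$ from the end of audit $k$ until the start of audit $k+1$.

If (b) holds, $E$ contains arbitrarily long intervals beyond any given date, so all audit intervals can be placed in $E$. The scheme then implements $\phi^*$ off $E$. The price bound follows from $|Ax-c|\le D$. ■

*Proof of Corollary 3.2.* For (i), start audit $k$ at a date $s_k$ with $f(s_k)\ge T_1+\dots+T_k$, and let $E$ be the union of the audit intervals. The claim about averages follows because the loss is bounded.

For (ii), divide time into blocks, with block $k$ made up of $k$ slots of length $T_k$. Run audit $k$ in a slot of block $k$ chosen uniformly at random. A date in block $k\ge2$ falls in the audit slot with probability $1/k$. Otherwise its loss is at most $\max\{\varepsilon_{k-1},\varepsilon_k\}$. ■

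### 4.3 The Proof of Necessity

Suppose that $\bar F$ is not concave, and that $E$ contains no closed interval of length $H$. Suppose also that some adaptive price scheme implements $\phi^*$ off $E$. We derive a contradiction in four steps.

**Step 1: Two type distributions.** Since $\bar F$ is not concave, we have $n\ge2$, and the tangent inequality fails at some $a\in X$ with all $a_i>0$. That is, the function
$$R(x)=\bar F(x)-\bar F(a)-\nabla\bar F(a)\cdot(x-a)$$
satisfies $R(\tilde a)=\gamma>0$ for some $\tilde a\in X$. Choose $K>0$ with $R(x)\le\frac K4|x-a|_1^2$ on $X$.

For $v>0$, let $(i,v)$ denote the type $-\nabla\bar F(a)+ve_i$. We call $i$ its *home* and $v$ its *attachment*. Consider any distribution of such types in which the agents with home $i$ have mass $a_i$. At its *home state* $\hat z$, everyone plays his home action. For any state $z$,
$$\overline U(z)-\overline U(\hat z)=R(x(z))-\sum_{(i,v)}v\sum_{j\ne i}z_{(i,v),j}. \tag{5}$$

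Let $\delta=\gamma/4$. Choose $\alpha\in(0,1)$ with $2K\alpha<\delta$, and choose $L>\max\{2K,2\delta\}$. Let $\mu$ put mass $\alpha a_i$ on $(i,\delta)$ and mass $(1-\alpha)a_i$ on $(i,L)$, for each $i$.

Suppose that masses $s_1\le\alpha$ and $s_2\le1$ of the agents with attachments $\delta$ and $L$ are away from home. Then $|x(z)-a|_1\le2(s_1+s_2)$, so
$$R(x(z))\le K(s_1+s_2)^2\le2K\alpha s_1+2Ks_2 .$$
By (5), *the home state is the unique efficient state for $\mu$.*

Next choose $\beta\in(0,1)$ such that $R(sa+(1-s)\tilde a)>\gamma/2$ for all $s\in[0,\beta]$. Define $L'>L$ by $(1-\beta)2\delta+\beta L'=L$. Obtain $\mu'$ from $\mu$ by splitting each type $(i,L)$ into $(i,2\delta)$ and $(i,L')$, with shares $1-\beta$ and $\beta$.

Under $\mu'$, keep the agents with attachment $L'$ at home, and distribute every other type according to $\tilde a$. The first term in (5) then exceeds $\gamma/2$, while the sum is at most $2\delta=\gamma/2$. So *the home state is inefficient for $\mu'$.*

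For $\theta'\in\Theta_{\mu'}$, let $p(\theta')\in\Theta_\mu$ be its parent and $\kappa_{\theta'}$ its share. An unsplit type is its own parent, with share 1. Define the injective linear map $\Phi$ by
$$(\Phi z)_{\theta',j}=\kappa_{\theta'}z_{p(\theta'),j}.$$
It sends $Z_\mu$ into $Z_{\mu'}$, preserves action distributions, and sends home state to home state. The split preserves mean types, so for every array $\xi$ and every $\pi\in\mathbf R^n$,
$$\sum_{\theta',j}(\Phi\xi)_{\theta',j}(\pi_j+\theta'_j)=\sum_{\theta,j}\xi_{\theta,j}(\pi_j+\theta_j). \tag{6}$$

**Step 2: A response for $\mu$.** Choose $\sigma>0$ with $e^{-n\sigma H}\ge\frac23$, and let $\rho(s)=\sigma\min\{1,\max\{s,0\}\}$. For a nonnegative array $z$ and a net common payoff vector $\pi$, write $u_{\theta,i}=\pi_i+\theta_i$ and define
$$V_{\theta,i}(z,\pi)=\sum_jz_{\theta,j}\,\rho(u_{\theta,i}-u_{\theta,j})-z_{\theta,i}\sum_j\rho(u_{\theta,j}-u_{\theta,i}).$$
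This is Smith's (1984) dynamic with capped switching rates. We use the same formula for both sets of types. It satisfies
$$\sum_iV_{\theta,i}=0,\qquad V_{\theta,i}\ge-n\sigma z_{\theta,i}, \tag{7}$$
and
$$V\cdot u=\sum_{\theta,i,j}z_{\theta,j}\,\rho(u_{\theta,i}-u_{\theta,j})\,(u_{\theta,i}-u_{\theta,j})\ge0 .$$

Call $z$ *optimal at $\pi$* if its positive entries all correspond to best actions. The last display shows that three statements are equivalent: $V\cdot u=0$; $V=0$; and $z$ is optimal at $\pi$. Hence $g^P(z)=V\big(z,(F-P)(x(z))\big)$ defines a response for $\mu$.

Run the scheme in this environment from a state with all entries positive, and call the trajectory $z_t$. By hypothesis, $z_t$ tends to the home state as $t\to\infty$ outside $E$. So there is a $T$ such that $z_{(i,\delta),i}(t)\ge\frac34\alpha a_i$ for all $i$ and all $t\ge T$ with $t\notin E$.

Every interval $[t-H,t]$ with $t\ge T+H$ contains such a date. By (7) and the choice of $\sigma$, for all $t\ge T+H$ the state lies in
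$$N=\{z\in Z_\mu:\ z_{(i,\delta),i}\ge\tfrac12\alpha a_i\text{ for all }i\}.$$
Up to time $T+H$, (7) keeps every entry above some $\zeta>0$. Thus the whole trajectory lies in the compact set
$$\Gamma=N\cup\{z\in Z_\mu:\text{ all entries of $z$ are at least }\zeta\}.$$

We claim that
$$\text{if $z\in\Gamma$ is optimal at $\pi$, then $\Phi z$ is optimal at $\pi$.} \tag{8}$$
A state with all entries positive is never optimal, because types $(1,\delta)$ and $(1,L)$ cannot both be indifferent between actions 1 and 2. So $z\in N$, and each type $(i,\delta)$ finds its home action optimal. Every type with a larger attachment then strictly prefers its home action. It follows that in $z$, all agents with attachment $L$ are at home. In $\Phi z$, the split types are therefore at home, which is optimal for them, and the unsplit types behave as in $z$. This proves (8).

**Step 3: A response for $\mu'$.** For $z'\in Z_{\mu'}$, define the nonnegative array
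$$\Psi(z')_{\theta,j}=\min_{\theta':\,p(\theta')=\theta}\ z'_{\theta',j}/\kappa_{\theta'} .$$
Note that $\Psi(\Phi z)=z$. Let
$$V'(z',\pi)=\Phi V(\Psi(z'),\pi)+\operatorname{dist}(z',\Phi\Gamma)\,V(z',\pi). \tag{9}$$
We check that substituting $\pi=(F-P)(x(z'))$ gives an admissible field for every $P$.

- (LC) The map $V'$ is Lipschitz in $(z',\pi)$.
- (FI) The components of $V'$ for each type sum to zero. If $z'_{\theta',j}=0$, then $\Psi(z')_{p(\theta'),j}=0$, so (7) gives $V'_{\theta',j}\ge0$.
- (PC) By (6) and Step 2, each of the two terms in (9) has a nonnegative inner product with payoffs. This inner product is zero only if the term itself is zero.
- (NC) If $V'=0$, the previous point shows that both terms vanish. If $z'\notin\Phi\Gamma$, then $V(z',\pi)=0$, so $z'$ is optimal at $\pi$. If $z'=\Phi z$ with $z\in\Gamma$, then $V(z,\pi)=0$, and (8) shows that $z'$ is optimal at $\pi$.

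**Step 4: The populations cannot be distinguished.** For $z\in\Gamma$, equation (9) gives $V'(\Phi z,\pi)=\Phi V(z,\pi)$. Start the second population at $\Phi z_0$. Since $x(\Phi z_t)=x(z_t)$, induction over revision dates and uniqueness of solutions show that the planner posts the same schemes as before, and that the new trajectory is $\Phi z_t$.

The complement of $E$ is unbounded, and along it $\Phi z_t$ converges to the home state of $\mu'$. That state is inefficient. This contradiction completes the proof of Theorem 3.1. ■

The distributions $\mu$ and $\mu'$ depend only on $F$, so the converse holds even if the planner knows that one of these two is the truth. The proof does use the fact that (PC) aggregates over types. We do not claim the converse for narrower classes of dynamics.

## 5. Extensions

### 5.1 Rates of Convergence

Recall the gain function $G^P$ from (3). Say that a response has *speed $\lambda>0$* if
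$$g^P(z)\cdot U^P(z)\ge\lambda\,G^P(z)^2\quad\text{for all $P$ and $z$.}$$

Two standard dynamics have this property when run at rate $\lambda$. For the uncapped Smith dynamic,
$$g^P\cdot U^P\ge\lambda\sum_{\theta,i}z_{\theta,i}\big(\max_jU^P_{\theta,j}-U^P_{\theta,i}\big)^2 .$$
For the Brown–von Neumann–Nash dynamic,
$$g^P\cdot U^P\ge\lambda\sum_\theta\mu_\theta\big(\max_jU^P_{\theta,j}-\bar u_\theta\big)^2,$$
where $\bar u_\theta$ is the average payoff of type $\theta$. In both cases, Jensen's inequality shows that the right side is at least $\lambda(G^P)^2$.

**Proposition 5.1.** *If the response has speed $\lambda$, the loss between audits $k$ and $k+1$ is at most $(\frac52D^2+2/\lambda)4^{-k}$.*

*Proof.* For concave $\psi$, the gap $\Delta=M(\psi)-W_\psi$ satisfies $\dot\Delta\le-\lambda\Delta^2$ by (3). Hence
$$\eta(\psi,\tau)\le1/(\lambda\tau). \tag{10}$$
Now take $m=k$ in Proposition 4.3. ■

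Thus a loss of $\varepsilon$ is reached after total audit time $O(\varepsilon^{-(d+8)/2})$. The constant depends only on $d$, $D$, and $\lambda$, and not on the number or values of the types. The planner does not need to know $\lambda$.

### 5.2 Exact Convergence

A planner who does know $\lambda$ can rule out anchors permanently. For generic types, this removes the exceptional times altogether.

**Theorem 5.2.** *For each $\lambda>0$ there is an adaptive price scheme with the following property. If the response has speed $\lambda$, and all states in $\phi^*(\mu)$ have the same value of $Ax(z)$, then $\mathcal L(z_t)\to0$ as $t\to\infty$ from every initial state. For any fixed type masses, the condition on $\phi^*(\mu)$ holds for Lebesgue almost every list of type vectors.*

The proof is in the Appendix.

### 5.3 Unknown Externalities

Posting $P^\psi=F-\nabla\psi$ and computing scores require only the *current* common payoffs. A planner who can meter these payoffs needs no model of the externalities.

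**Theorem 5.3.** *Suppose that $F$ is merely continuous and is unknown to the planner, who observes $F(x(z_t))$ along with $x(z_t)$ and can condition prices on both. If $E$ contains arbitrarily long intervals, a single adaptive scheme implements $\phi^*$ off $E$ for every such $F$.*

This proof is also in the Appendix. The scheme it constructs does not revert to $P^*$ between audits.

## 6. Applications

Concavity can fail even when all externalities are negative. The two examples below are instances of congestion models from Section 6 of Sandholm (2005). They contradict the concavity claims in Propositions 6.5 and 6.3 of the June 2004 manuscript of that paper, whose numbering we follow. They do not affect its Theorem 3.1.

### 6.1 Congestion in a Computer Network

There is one period, an outside option with $F_0=0$, and two activities that each use one unit of bandwidth. With utilization $u=x_1+x_2$, the delay costs of the activities are $1+u$ and $1+3u$. Then
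$$\bar F(x)=-u-(x_1+2x_2)^2+x_2^2,$$
which is strictly convex in the direction $(-1,2,-1)$.

Suppose that all agents have type $(0,2,2.8)$. Payoffs under $P^*$ are
$$(0,\ \ 1-2x_1-4x_2,\ \ 1.8-4x_1-6x_2).$$
So $(\frac12,\frac12,0)$ is an equilibrium. Its total utility is $0.25$, while $(0.7,0,0.3)$ yields $0.27$. Marginal externality pricing can therefore leave the network devoted to the wrong activity.

Condition (1) holds with $Ax=\sqrt2\,x_2$. By Theorem 3.1, occasional audits restore long-run efficiency, and they need only adjust the price of activity 2.

### 6.2 Highway Congestion with Two Departure Times

There is one street, with delay function $1+u^2$, and an outside option. Let $u$ and $v$ be the masses of early and late drivers. Early traffic spills over fully, so late drivers face the delay $1+(u+v)^2$. Then
$$-\bar F=u+v+u^3+v(u+v)^2,$$
with Hessian
$$\begin{pmatrix}6u+2v&2u+4v\\2u+4v&4u+6v\end{pmatrix}.$$
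The determinant is $-4v^2$ at $u=0$, so $\bar F$ is not concave.

Adding 1 to the upper left entry makes the determinant $20u^2+28uv+4u+6v-4v^2$, which is nonnegative because $v\le1$. So (1) holds with $Ax=u$, and audits need only adjust the early toll.

## 7. Comparison with Other Mechanisms

*Fixed price schemes.* If $\bar F$ is not concave, it has no supergradient at some $a\in X$. Given any fixed scheme $P$, a population of the single type $P(a)-F(a)$ receives zero from every action at $a$. By (PC), it stays there forever, although $a$ is inefficient. So no fixed scheme guarantees even time-average efficiency, and memory is essential to Theorem 3.1.

*Stochastic implementation.* Sandholm (2007) dispenses with concavity while keeping a fixed scheme, by relying on logit noise to move the population between equilibria. Corollary 3.2 gives a long-run guarantee for every admissible deterministic dynamic, and it involves no small-noise limit. In exchange, the planner must do the exploring himself.

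*Direct revelation.* The mechanisms of Sandholm (2005, Section 7) and Bandhu and Lahkar (2021) need neither concavity nor experiments, but they require type reports. Audits use only prices and aggregate behavior. Their drawbacks are that welfare may be low while they run, that their length is exponential in $d$, and that they presume myopic agents and exact observations.

## 8. Conclusion

When types are additively separable and prices must work for all finite type distributions and admissible dynamics, concavity of total common payoffs is exactly the condition under which a deterministic planner can secure convergence to efficiency along all times. Without concavity, he must set aside arbitrarily long intervals for experiments. These intervals can be as rare as he wishes, and marginal externality pricing suffices between them.

Two questions remain open. One is whether the converse survives when positive correlation is required of each type separately. The other is how far the exponent in Section 5.1 can be reduced.

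## Appendix

**The Proof of Theorem 5.2**

Let $Y_1=Y$ and $e_k=(D^2+1/\lambda)4^{-k}$. Stage $k$ begins with a nonempty compact convex set $Y_k\subseteq Y$ and proceeds as follows.

1. Choose $c_0\in Y_k$, and a finite set $C\subseteq Y_k$ such that every point of $Y_k$ is within $2^{-k}D$ of $C$.
2. For each $c\in C$, run a trial from $c_0$ to $c$ with $4^k$ steps and spell length $16^k$, and record its work $w(c)$.
3. Retain $c$ if $w(c)\ge\max_Cw-3e_k$.
4. Let $Y_{k+1}$ be the convex hull of the points of $Y_k$ that lie within $2^{-k}D$ of a retained anchor.

Stage $k+1$ starts as soon as stage $k$ ends. Both parts of Lemma 4.2, together with (10), give
$$|w(c)-M(c)+M(c_0)|\le e_k .$$

Let $y^*$ be the common value of $Ax(z)$ on $\phi^*(\mu)$, and suppose inductively that $y^*\in Y_k$. By (4), an anchor $c^*\in C$ nearest to $y^*$ has $M(c^*)\ge U^*-e_k$. Hence
$$w(c^*)\ge U^*-M(c_0)-2e_k\ge\max_Cw-3e_k .$$
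So $c^*$ is retained, and $y^*\in Y_{k+1}$. Moreover, every retained anchor $c$ satisfies
$$M(c)\ge w(c^*)+M(c_0)-4e_k\ge U^*-6e_k .$$

The function $M$ is continuous on $Y$ and equals $U^*$ only at $y^*$. So the retained anchors converge to $y^*$, and $\delta_k=\operatorname{diam}Y_k\to0$.

Now consider any spell in stage $k+1$. Let $c'$ be its anchor, and let $c$ be the anchor of the preceding spell, which lasted at least $16^k$. Both anchors lie in $Y_k$, so $|W_c-W_{c'}|\le D\delta_k$ on $Z_\mu$. By Lemma 4.1, (10), and (4), throughout the spell we have
$$\overline U(z_t)\ge W_{c'}(z_t)\ge M(c)-\frac{16^{-k}}{\lambda}-D\delta_k\ge U^*-\tfrac12\delta_k^2-\frac{16^{-k}}{\lambda}-D\delta_k .$$
This proves convergence.

Finally, with the masses fixed, $U^*$ is a maximum of affine functions of the list of type vectors, and every efficient state is a subgradient of this maximum. A finite convex function is differentiable almost everywhere, so the efficient state is unique for almost every list. ■

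**The Proof of Theorem 5.3**

Lemmas 4.1 and 4.2 use no smoothness of $F$. Fix finite sets $X_m\subseteq X$ such that every point of $X$ is within $1/m$ of $X_m$. A level $m$ trial now runs from $\psi_0=0$ to $\psi(x)=-m|x-c|^2$, with $c\in X_m$, in $r=m^2$ steps.

Audit $k$ uses levels $1,\dots,k$, spell length $k$, and the thresholds $k,\ k-\frac1k,\dots,\ -k$. It ends at the first acceptance, or after the last round if there is none. Its length has a known bound, so the audits can be placed in $E$.

Before the first audit, the planner posts $P^{\psi_0}$. Between audits $k$ and $k+1$, he posts $P^\psi$ with $\psi(x)=-k|x-\hat x|^2$, where $\hat x$ is the action distribution at the end of audit $k$.

Let $z^*$ be efficient, let $x^*=x(z^*)$, and let $B=\max_{Z_\mu}\bar I-\min_{Z_\mu}\bar I$. Fix $m$, and consider the level $m$ trial whose $c$ is within $1/m$ of $x^*$. For this trial,
$$M(\psi)\ge\bar I(z^*)-\tfrac1m,\qquad \tfrac1r\operatorname{osc}h\le\tfrac2m .$$
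For all large $k$, each of its errors $\eta_j$ is at most $m^{-3}$. In that case
$$m|x^r-c|^2=\bar I(z^r)-W_\psi(z^r)\le B+2,$$
so $|x^r-x^*|\le\sqrt{(B+2)/m}+1/m$. Since $\psi\le0$, Lemma 4.2(ii) shows that the trial scores at least
$$\bar I(z^*)+\bar F(x^r)-M(\psi_0)-\tfrac4m\ \ge\ U^*-M(\psi_0)-\omega_m=:\underline\ell .$$
Here $\omega_m$ does not depend on $k$, and $\omega_m\to0$ by the continuity of $\bar F$.

Once $k$ also exceeds $|\underline\ell|$, the audit must end with an acceptance. As in Proposition 4.3, the accepted score is at least $\underline\ell-1/k$. By Lemma 4.2(i), the loss at the end of the audit is then at most $\omega_m+1/k+\eta(\psi_0,k)$. Since $m$ is arbitrary, this loss tends to zero.

Let $\hat z$ be the state at the end of audit $k$. Until the next audit, Lemma 4.1 gives
$$\bar I(z_t)-k|x(z_t)-\hat x|^2\ge\bar I(\hat z).$$
Thus $\bar I(z_t)\ge\bar I(\hat z)$ and $|x(z_t)-\hat x|^2\le B/k$. Since $\bar F$ is uniformly continuous, the loss between audits tends to zero as well. ■
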